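\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\usepackage{enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}

\begin{document}
\title{A Short Proof of Attack Impact Concavity for $\chi^2$ Detector Tuning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits a theorem of Anand, Hassan, and Sandberg on stealthy sensor attacks against a linear Gaussian control system with a $\chi^2$ detector. The theorem states that the impact, defined as the largest norm of the terminal state that the attacker can cause, is concave in the mean time between false alarms $\tau$ on a bounded interval. We give a short, self-contained proof: the derivative of the impact is a single integral whose integrand decreases with $\tau$ by inspection. The proof applies to all $\tau\ge1$ and any number of sensors. We also shorten the proof of the companion theorem for a CUSUM detector tuned by Siegmund's approximation, where either the bias is proportional to the threshold, or the bias is constant and the impact is assumed to be affine in the threshold.
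\end{abstract}

\begin{IEEEkeywords}
Networked control systems, Anomaly detection, Stealthy attacks, Concavity.
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}
Networked control systems are commonly protected against false sensor data by an anomaly detector. A higher detector threshold makes false alarms rarer, but it also leaves more room for an attacker who avoids alarms. Urbina et al.\ \cite{urbina} describe this trade-off by plotting the impact of stealthy attacks against the mean time between false alarms $\tau$. Rules for obtaining the threshold from $\tau$ are given in \cite{murguia}. The work \cite{umsonst18} selects a fixed threshold through a game, and \cite{umsonst21} studies thresholds that are redrawn at random.

The shape of this curve matters for randomization. If the curve is concave, then by Jensen's inequality a random choice of $\tau$ gives an expected impact no larger than the impact at the mean of $\tau$. For this reason, Anand, Hassan, and Sandberg \cite{anand} sought conditions for concavity. Their main theorem \cite[Theorem 3.2]{anand} concerns a $\chi^2$ detector with $m$ sensors. It states that the impact is concave on $[1,\bar\tau]$, where $\bar\tau$ is the largest $\tau$ with
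\begin{equation}\label{eq:old}
P^{-1}\left(1-\frac1\tau;\frac m2\right)\le\frac m2-1,
\end{equation}
and $P$ is the regularized lower incomplete gamma function.

\subsection{Motivation}
The proof in \cite{anand}, which is the only earlier proof known to us, starts from the closed-form solution of the attacker's problem in \cite{umsonst18}. It writes the impact as a composition of three maps and shows that each is concave. This takes four auxiliary lemmas, on inverse functions, compositions, the second derivative of $P$, and the monotonicity of $P^{-1}$. The restriction \eqref{eq:old} appears because $P^{-1}$ is concave on only part of its domain. We avoid both the lemmas and the restriction by differentiating the square root of the threshold directly, and only once.

The closest ideas come from reliability theory. The $\chi$ distribution with $m\ge1$ degrees of freedom is known to have an increasing failure rate; see \cite{bagnoli}, and \cite{yu} for the noncentral case. An increasing failure rate makes the reciprocal of the tail probability convex; see \cite[Section 3]{lando}. Our main theorem could also be assembled from these two results, together with a scaling argument and the rule for inverting a convex function. The proof below replaces that chain by one identity and invokes neither result. It does borrow a classical device, used for the gamma failure rate in \cite{barlow}: shift a tail integral so that it starts at zero. We claim no new property of the $\chi$ distribution. The contributions are as follows.
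\begin{enumerate}[(1)]
\item For a $\chi^2$ detector, we prove the main theorem of \cite{anand} without auxiliary lemmas, for all $m\ge1$ and on all of $[1,\infty)$.
\item We show that the criterion for even $m$ in \cite[Theorem 3.3]{anand} is met at every $\tau>1$, and we explain the non-concave example in \cite{anand}.
\item For a CUSUM detector tuned by Siegmund's approximation, we recover the concavity results of \cite{anand} from one series expansion. When the bias is proportional to the threshold, their two side conditions are not needed.
\end{enumerate}

Section \ref{sec:problem} recalls the model. Section \ref{sec:results} states and discusses the results, and Section \ref{sec:con} concludes. The appendix contains all the proofs.

Notation: The Euclidean and maximum norms are $\|\cdot\|_2$ and $\|\cdot\|_\infty$, and $r_i$ is the $i$th entry of a vector $r$. For $x\ge0$ and $y>0$, we write $P(x,y)=\Gamma(y)^{-1}\int_0^x\xi^{y-1}e^{-\xi}d\xi$. Its inverse in the first argument is $P^{-1}(\cdot\,;y)$.

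\section{Problem formulation}\label{sec:problem}
We use the model of \cite{anand} and recall the parts that enter the proofs.

\subsection{System description}
A discrete-time linear plant with matrices $(A,B,C)$, Gaussian noise, and $m\ge1$ sensors is controlled through a steady-state Kalman filter. The filter gain is $L$ and the feedback gain is $K$. Without an attack, the filter residue satisfies $r[k]\sim\mathcal N(0,\Sigma_r)$.
\begin{assumption}
The matrix $\Sigma_r\in\mathbb R^{m\times m}$ is positive definite. $\hfill\triangleleft$
\end{assumption}

This assumption is implicit in \cite{anand}, where $\Sigma_r$ is inverted, and it is in force throughout. The residue is monitored by one of two detectors with threshold $\alpha\ge0$.

\paragraph{Stateless detector}
The $\chi^2$ detector raises an alarm when $r[k]^T\Sigma_r^{-1}r[k]>\alpha$. For $\tau\ge1$, the threshold with false alarm probability $1/\tau$ is \cite{murguia}
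\begin{equation}\label{eq:tune}
\alpha(\tau)=2P^{-1}\left(1-\frac1\tau;\frac m2\right).
\end{equation}

\paragraph{Stateful detector}
The CUSUM detector \cite{page} with bias $b\ge0$ computes, for each sensor $i$,
\begin{equation}\label{eq:cusum}
S_i^\pm[k+1]=\max\left(0,S_i^\pm[k]-b\pm r_i[k]\right),
\end{equation}
starting from $S_i^\pm[0]=0$. It raises an alarm when some $S_i^\pm[k]$ exceeds $\alpha$. As in \cite{anand}, the common threshold $\alpha(\tau)$ is defined by Siegmund's approximation \cite{siegmund} for a single sensor,
\begin{equation}\label{eq:sieg}
\tau=\frac{\sigma_r^2}{2b^2}\left(e^{2G}-1-2G\right),\quad
G=\frac{b\alpha}{\sigma_r^2}+1.166\frac{b}{\sigma_r}.
\end{equation}
Here the constant $\sigma_r>0$ is the scale of the nominal residue, and the case $b=0$ is understood as a limit.

\subsection{Adversarial description}
\paragraph{Attack policy}
For $k=0,\dots,N-1$, the adversary alters the measurements so that the residue equals $\Sigma_r^{1/2}a[k]$, where it is free to choose $a[k]\in\mathbb R^m$. The contributions of the attack to the state and the estimation error obey
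\begin{equation}\label{eq:loop}
\begin{aligned}
x_a[k+1]&=(A-BK)x_a[k]+BKe_a[k],\\
e_a[k+1]&=Ae_a[k]-L\Sigma_r^{1/2}a[k],
\end{aligned}
\end{equation}
with zero initial values. Hence $x_a[N]=H\mathbf a$, where $\mathbf a$ stacks $a[0],\dots,a[N-1]$ and the matrix $H$ does not depend on the threshold.

\paragraph{Adversarial constraints and objectives}
The impact is the largest value of $\|x_a[N]\|_\infty$ that can be reached without an alarm. Under attack, the $\chi^2$ statistic equals $\|a[k]\|_2^2$. The two impacts are therefore
\begin{align}
\mathbb I_{\chi^2}(\alpha)&=\max\left\{\|H\mathbf a\|_\infty:\|a[k]\|_2^2\le\alpha\ \ \forall k\right\},\label{eq:Ichi}\\
\mathbb I_c(\alpha)&=\max\left\{\|H\mathbf a\|_\infty:S_i^\pm[k+1]\le\alpha\ \ \forall i,k\right\},\label{eq:Ic}
\end{align}
where $0\le k<N$, $1\le i\le m$, and \eqref{eq:cusum} is driven by $r[k]=\Sigma_r^{1/2}a[k]$. Both feasible sets contain zero and are compact; for \eqref{eq:Ic}, note that the constraints force $|r_i[k]|\le\alpha+b$. Thus the maxima exist.

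\begin{problem}
Show directly from \eqref{eq:tune} and \eqref{eq:Ichi} that $\mathbb I_{\chi^2}(\alpha(\tau))$ is concave in $\tau$, at least on the interval where \eqref{eq:old} holds. $\hfill\triangleleft$
\end{problem}

\section{Results and Discussion}\label{sec:results}
Section \ref{ssec:chi} solves this problem. Section \ref{ssec:cusum} treats the CUSUM detector and is independent of it.

\subsection{$\chi^2$ detector}\label{ssec:chi}
\subsubsection{Main results}
Our first result contains \cite[Theorem 3.2]{anand}.

\begin{theorem}[Global concavity]\label{thm:main}
Consider the system \eqref{eq:loop} with $m\ge1$ sensors and a $\chi^2$ detector tuned by \eqref{eq:tune}. The impact $\mathbb I_{\chi^2}(\alpha(\tau))$ is concave in $\tau$ on $[1,\infty)$, and strictly concave if $H\ne0$. In particular, it is concave on the interval $[1,\bar\tau]$ defined by \eqref{eq:old}. $\hfill\square$
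\end{theorem}

The reason is that the impact is a constant multiple of $s=\sqrt{\alpha(\tau)}$, and
\begin{equation*}
\frac{ds}{d\tau}=\frac1\tau\int_0^\infty\left(1+\frac us\right)^{m-1}e^{-su-u^2/2}\,du .
\end{equation*}
As $\tau$ grows, so does $s$, and the right-hand side falls.

For even $m$, \cite[Theorem 3.3]{anand} states that local concavity is equivalent to the inequality \eqref{eq:even} below, which is then checked numerically on a grid. We recover the equivalence by showing that both statements are always true.

\begin{prop}[Even number of sensors]\label{prop:even}
Let $m$ be even, let $z=\frac m2-1$, and let $\alpha=\alpha(\tau)$ be given by \eqref{eq:tune}. For every $\tau>1$, the impact \eqref{eq:Ichi} is concave near $\tau$, and
\begin{equation}\label{eq:even}
z!<\frac{2z\,z!}{\alpha}+2\tau\left(\frac\alpha2\right)^ze^{-\alpha/2}.
\end{equation}
$\hfill\square$
\end{prop}

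At $\tau=1$ we have $\alpha=0$, so \eqref{eq:even} is not defined there. Finally, we record what happens when the impact is squared.

\begin{prop}[Squared impact]\label{prop:square}
In the setting of Theorem \ref{thm:main}, let $H\ne0$. Each of the functions $\alpha(\tau)$ and $\mathbb I_{\chi^2}(\alpha(\tau))^2$ is concave on $[1,\infty)$ if and only if $m\ge2$. $\hfill\square$
\end{prop}

The statement about $\alpha(\tau)$ is equivalent to a known property of the gamma distribution \cite[Table 1]{lando}. We derive it from the identity above.

\subsubsection{Discussion}
Condition \eqref{eq:old} says that $\alpha(\tau)\le m-2$. It is never met for $m=1$, it gives $\bar\tau=1$ for $m=2$, and it gives $\bar\tau=e/2\approx1.36$ for $m=4$. Theorem \ref{thm:main} also covers large $\tau$, that is, detectors whose false alarms are rare.

A non-concave curve for $m=1$ is shown in \cite[Fig.~1]{anand}. It does not contradict Theorem \ref{thm:main}. According to the appendix of \cite{anand}, that figure plots $\|H\mathbf a\|_\infty^2$, whereas the theorems there and here concern $\|H\mathbf a\|_\infty$. By Proposition \ref{prop:square}, squaring destroys concavity exactly when $m=1$.

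\begin{remark}
The comparison by Jensen's inequality keeps the mean $\mathbb E[\tau]$ of the randomly chosen value fixed. If the $\chi^2$ threshold is redrawn independently after each alarm, then $\mathbb E[\tau]$ is the mean time between false alarms. If it is redrawn independently at every time step, that mean time is $1/\mathbb E[1/\tau]$, and concavity in $\tau$ alone does not settle the comparison. $\hfill\triangleleft$
\end{remark}

\subsection{CUSUM detector}\label{ssec:cusum}
\subsubsection{Main results}
We consider the two choices of bias made in \cite{anand}. For each choice, let $\tau_0$ be the value of \eqref{eq:sieg} at $\alpha=0$. The proof shows that \eqref{eq:sieg} determines a unique $\alpha(\tau)\ge0$ for every $\tau\ge\tau_0$.

\begin{theorem}\label{thm:cusum}
Consider the system \eqref{eq:loop} with $m\ge1$ sensors and the CUSUM detector \eqref{eq:cusum} tuned by \eqref{eq:sieg}.
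\begin{enumerate}[(1)]
\item If $b=\delta\alpha$ for a constant $\delta\ge0$, then $\mathbb I_c(\alpha(\tau))$ is concave on $[\tau_0,\infty)$.
\item If $b>0$ is constant and $\mathbb I_c$ is affine on an interval of thresholds, then $\mathbb I_c(\alpha(\tau))$ is concave on the corresponding interval of $\tau$. $\hfill\square$
\end{enumerate}
\end{theorem}

\subsubsection{Discussion}
Part (1) contains \cite[Theorem 3.5(1)]{anand}, which also assumes $m=1$, $\delta\alpha>\sigma_r$, and $\delta\alpha^2>\sigma_r^2$. The proof given there uses linear programming duality and an implicit second derivative. We replace these by scaling and the exponential series. Part (2) contains \cite[Theorem 3.5(2) and Proposition 3.1]{anand} and retains their hypothesis on $\mathbb I_c$. Both parts concern the approximation \eqref{eq:sieg}, and we make no claim about the exact run length.

\section{Conclusions}\label{sec:con}
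For a $\chi^2$ detector in the model of \cite{anand}, concavity of the stealthy attack impact follows from one formula for its first derivative. The formula removes the need to restrict the mean time between false alarms or the number of sensors. The CUSUM results of \cite{anand}, which rest on Siegmund's approximation, follow from a series with nonnegative coefficients. A natural next question is whether they persist for the exact CUSUM run length.

\appendices
\section{Proof of Theorem \ref{thm:main}}
\begin{IEEEproof}
Put $s=\sqrt{\alpha(\tau)}$. The constraints in \eqref{eq:Ichi} read $\|a[k]\|_2\le s$. By scaling, the impact equals $cs$, where $c=\mathbb I_{\chi^2}(1)\ge0$, and $c>0$ if $H\ne0$. It suffices to show that $s$ is strictly concave in $\tau$.

Substituting $\xi=t^2/2$ in the definition of $P$ turns \eqref{eq:tune} into
\begin{equation}\label{eq:tail}
\frac1\tau=\int_s^\infty p(t)\,dt,\qquad
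p(t)=\frac{t^{m-1}e^{-t^2/2}}{2^{m/2-1}\Gamma(m/2)}.
\end{equation}
The density $p$ is positive and continuous on $(0,\infty)$. Hence $s$ is continuous and strictly increasing on $[1,\infty)$, and it is positive and differentiable for $\tau>1$. Differentiating \eqref{eq:tail}, and then using \eqref{eq:tail} to replace one factor $1/\tau$, gives
\begin{equation}\label{eq:key}
\begin{aligned}
s'(\tau)&=\frac1{\tau^2p(s)}=\frac1\tau\int_0^\infty\frac{p(s+u)}{p(s)}\,du\\
&=\frac1\tau\int_0^\infty\left(1+\frac us\right)^{m-1}e^{-su-u^2/2}\,du.
\end{aligned}
\end{equation}
Since $m\ge1$, the integrand is positive and nonincreasing in $s$, and hence in $\tau$. The factor $1/\tau$ is strictly decreasing. Thus $s'$ is strictly decreasing on $(1,\infty)$, and $s$ is strictly concave on $[1,\infty)$.
\end{IEEEproof}

\begin{remark}
For the original range \eqref{eq:old}, the proof can stop at the first equality in \eqref{eq:key}. On that range $s^2\le m-2$, and $p$ increases on $[0,\sqrt{m-1}]$, so $1/(\tau^2p(s))$ decreases. $\hfill\triangleleft$
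\end{remark}

\section{Proof of Proposition \ref{prop:even}}
\begin{IEEEproof}
Concavity follows from Theorem \ref{thm:main}. Put $x=\alpha/2>0$ and $g(t)=t^ze^{-t}/z!$, so that \eqref{eq:tune} reads $1/\tau=\int_x^\infty g(t)\,dt$. Since $-g'(t)=(1-z/t)g(t)$ and $z\ge0$,
\begin{equation*}
g(x)=\int_x^\infty\left(1-\frac zt\right)g(t)\,dt\ge\left(1-\frac zx\right)\frac1\tau.
\end{equation*}
Hence $1\le z/x+\tau g(x)<z/x+2\tau g(x)$. Multiplying by $z!$ gives \eqref{eq:even}.
\end{IEEEproof}

\section{Proof of Proposition \ref{prop:square}}
\begin{IEEEproof}
The squared impact is $c^2\alpha(\tau)$ with $c>0$, so it suffices to consider $\alpha=s^2$. Multiply \eqref{eq:key} by $2s$ and substitute $v=2su+u^2$. Since $(1+u/s)^2=1+v/\alpha$ and $dv=2s(1+u/s)\,du$, we obtain
\begin{equation*}
\alpha'(\tau)=\frac1\tau\int_0^\infty\left(1+\frac v\alpha\right)^{m/2-1}e^{-v/2}\,dv.
\end{equation*}
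For $m\ge2$ this decreases with $\tau$, so $\alpha$ is concave.

For $m=1$, \eqref{eq:key} gives $s'\le\int_0^\infty e^{-u^2/2}du=\sqrt{\pi/2}$. As $s(1)=0$, it follows that $\alpha(\tau)\le\frac\pi2(\tau-1)^2$. Concavity would give $\alpha(\tau)\ge(\tau-1)\alpha(2)$ on $[1,2]$. Since $\alpha(2)>0$, these two bounds conflict as $\tau\downarrow1$.
\end{IEEEproof}

\section{Proof of Theorem \ref{thm:cusum}}
\begin{IEEEproof}
Put $w=\alpha/\sigma_r+1.166$, so that $G=bw/\sigma_r$. Expanding the exponential in \eqref{eq:sieg} gives the locally uniformly convergent series
\begin{equation*}
\tau=w^2+2\sum_{j=1}^\infty\frac{(2b/\sigma_r)^j\,w^{j+2}}{(j+2)!}.
\end{equation*}
For either choice of $b$, each term is a polynomial in $\alpha$ with nonnegative coefficients, so it is convex and nondecreasing on $[0,\infty)$. The term $w^2$ is strictly increasing and unbounded. Therefore $\alpha\mapsto\tau$ is an increasing convex bijection from $[0,\infty)$ onto $[\tau_0,\infty)$, and its inverse $\alpha(\tau)$ is concave.

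It remains to check that $\mathbb I_c$ is affine with nonnegative slope. In case (1), multiplying $\mathbf a$ and $\alpha$ by $\lambda>0$ multiplies $b$ by $\lambda$. By induction in \eqref{eq:cusum}, it also multiplies every $S_i^\pm[k]$ by $\lambda$. Hence $\mathbb I_c(\lambda\alpha)=\lambda\mathbb I_c(\alpha)$, which gives $\mathbb I_c(\alpha)=\alpha\,\mathbb I_c(1)$ for all $\alpha\ge0$. In case (2), $\mathbb I_c$ is affine on the given interval by hypothesis. It is nondecreasing because the feasible set in \eqref{eq:Ic} grows with $\alpha$.
\end{IEEEproof}

\end{document}
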